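\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}

\title{\bf Conditioning fractional diffusions and nondegenerate Wiener functionals with respect to partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\maketitle

\begin{abstract}
We construct an explicit bridge for every $\re^m$-valued Wiener functional which is twice differentiable and nondegenerate in Malliavin's sense, with moments of all orders. The bridge is a Newton iteration with injected noise, and it may miss its target. At every target where the density is positive it arrives with positive probability, and its law given arrival is equivalent to the conditional law. The weight is explicit and has moments of all orders. This covers equations driven by a fractional Brownian motion of index $H>1/4$, with $C_b^\infty$ coefficients satisfying a uniform H\"ormander condition, given linear observations at finitely many times. When the noise is uniformly elliptic in the observed directions, we also obtain a bridge which is simulated forward in time and needs no H\"ormander condition.
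\end{abstract}

\section{Introduction}

We study the $n$-dimensional solution on $[0,T]$ of
\begin{equation}\label{init}
\ud x_t=b(x_t)\ud t+\sigma(x_t)\ud B_t,\qquad x_0\in\re^n\ \text{given},
\end{equation}
where $B$ is a $d$-dimensional fractional Brownian motion of index $H\in(1/4,1)$, and $b$, $\sigma$ are $C_b^\infty$ (bounded with all their derivatives). The equation is taken in Young's sense if $H>1/2$ and in the sense of rough paths otherwise; for $H=1/2$ it is a Stratonovich equation. We are given times $0=T_0<T_1<\dots<T_N=T$ and $m_i\times n$ matrices $L_i$ of rank $m_i$. The problem, which arises in the estimation of $b$ and $\sigma$, is to simulate $\mathscr L(x\,|\,(L_ix_{T_i}=v_i)_{1\le i\le N})$.

For $H=1/2$ and $a=\sigma\sigma^*$ uniformly elliptic, B.~Delyon and Y.~Hu \cite{DH} treated complete observations and J.-L.~Marchand \cite{M} partial ones. Marchand's bridge $y$ is obtained by adding to the equation, on a window before each $T_i$, the drift
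\begin{equation}\label{march}
a(y_t)L_i^*\big(L_ia(y_t)L_i^*\big)^{-1}\frac{v_i-L_iy_t}{T_i-t}.
\end{equation}
He finds an explicit weight $Z$ such that
\begin{equation}\label{ratio}
\e[f(x)\,|\,(L_ix_{T_i}=v_i)_i]=\frac{\e[Zf(y)]}{\e[Z]},
\end{equation}
and both expectations on the right are estimated from independent runs.

The guided proposals of \cite{SMZ} were later extended to a class of hypoelliptic diffusions in \cite{BMS}, mostly with $\sigma$ independent of the state. Uniformly elliptic bridges can now be sampled exactly \cite{BJL}. Sub-Riemannian bridges have been approximated by learning the score \cite{GHS}, and time-discretised models can be sampled by Markov chains on the constraint manifold \cite{GTB}. All these works concern Brownian noise. For $H\neq1/2$ there are explicit bridges in the linear Gaussian case \cite{SY}, and Y.~Inahama \cite{I2} has recently defined the bridge measure of (\ref{init}) by quasi-sure analysis. More generally, the conditional measures of a smooth nondegenerate Wiener functional are known to exist \cite{AM,Su}. To our knowledge, no analogue of (\ref{march})--(\ref{ratio}) was available for them, nor for (\ref{init}) with a general $\sigma$ and $H\ne1/2$.

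The purpose of this paper is to give one. Both obstacles can be seen on the system
\[
\ud x^1=\cos(x^3)\ud B^1,\qquad \ud x^2=\sin(x^3)\ud B^1,\qquad \ud x^3=\ud B^2,
\]
when the position $(x^1,x^2)$ is observed. The matrix $LaL^*$ has rank one everywhere, so that (\ref{march}) is not defined. Moreover, if $H\neq1/2$, the solution is neither a Markov process nor a semimartingale.

Our starting point is to read (\ref{march}) as a correction of the noise. With $S=L\sigma$, this correction is $S^*(SS^*)^{-1}(v-Ly_t)/(T-t)$. It is a Newton step, divided by the variance of the noise which remains to be drawn. The feature of \cite{M} that we need is that $SS^*$ may depend on unobserved coordinates, so that its final value need not be known in advance. We may then treat the whole driving path as an unobserved coordinate, and draw it in layers of decreasing variance instead of chronologically. The Malliavin matrix takes the place of $LaL^*$.

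Let us describe the resulting bridge. Let $\mu$ be the law of the driving path $w$, and $F(w)\in\re^m$ the vector of all observations. Choose variances $s_k\downarrow0$, for instance $s_0=1/2$ and $s_{k+1}=s_k^{3/2}/2$, and set $\kappa_k=s_k/s_{k-1}$. Draw independently $w_0,\tilde\xi_1,\tilde\xi_2,\dots$ with law $\mu$, and an integer $\tau\ge0$ which is at least $k$ with probability $s_k/s_0$. With $S_k=DF(w_k)$ the Malliavin derivative and $\Gamma_k=S_kS_k^*$, we set
\begin{multline}\label{newton}
\sqrt{1-s_{k+1}}\,w_{k+1}=\sqrt{1-s_k}\,w_k+\sqrt{s_k-s_{k+1}}\,\tilde\xi_{k+1}\\
+\one_{k\ge\tau}\,S_k^*\Gamma_k^{-1}\Big[(1-\kappa_{k+1})\big(v-F(w_k)\big)-(1-\sqrt{\kappa_{k+1}})\sqrt{s_k-s_{k+1}}\,S_k\tilde\xi_{k+1}\Big].
\end{multline}
We say that the bridge \emph{arrives} if the residuals $(s_k\Gamma_k)^{-1/2}(v-F(w_k))$ are bounded in quadratic Ces\`aro mean. Suppose that a uniform H\"ormander condition holds. We will prove that the solutions of (\ref{init}) driven by $w_k$ then converge, on the arrival event, to a path $y$, and that at every $v$ where the density of $F$ is positive
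\[
\boxed{\quad\mathscr L\big(x\,|\,(L_ix_{T_i}=v_i)_{1\le i\le N}\big)\sim\mathscr L(y\,|\,\text{arrival})\quad}
\]
(Theorem~\ref{thH}). Formula (\ref{ratio}) holds with an explicit weight which involves only $F$ and $DF$, and whose mean is the density of $F$ at $v$. The weight has moments of all orders, so that the Monte Carlo estimator satisfies the central limit theorem. The same conclusions hold for every nondegenerate Wiener functional (Theorem~\ref{thW}). When the matrices $L_iaL_i^*$ are uniformly elliptic, the noise can also be drawn chronologically, which gives a fractional version of (\ref{march}) valid for every $v$ (Theorem~\ref{thF}).

In contrast with \cite{M}, we do not claim that the bridge arrives almost surely. Arrival need not be tested in a simulation, since the weights of the other runs tend to zero.

Several ingredients have precedents. Importance sampling by repeated Gaussian linearisation is used for noisy observations in finite dimension in \cite{BG}. The study of densities through conditionally Gaussian approximations appears in \cite{KH,Ba,FP}. The random index $\tau$, which plays the part of the window in \cite{M}, turns the proposal into a defensive mixture \cite{He}; see \cite{CB} for mixtures and moments of weights in the case of elliptic diffusions.

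Section~2 constructs a bridge from any sufficiently accurate sequence of linearisations and studies its weight. Section~3 applies this to partial observations. Facts about Gaussian analysis and rough paths are collected in the appendix.

\paragraph{Notations}
The constants $c$ and $c_p$ may change from line to line and never depend on the step $k$. An inequality with $c_p$ is asserted for every $p\in[1,\infty)$, and $\|\cdot\|_p$ is the $L^p$ norm for the law of the uncorrected noise.

Let $X$ be a random element of a separable Banach space and $F$ a random vector. A \emph{continuous disintegration} of $X$ along $F$ is a weakly continuous family of finite measures $(\pi^v)_{v\in\re^m}$ such that
\begin{equation}\label{disint}
\e[f(X)\phi(F)]=\int\phi(v)\,\pi^v(f)\,\ud v
\end{equation}
for all bounded continuous $f$ and $\phi$. There is at most one such family, and $p_F(v)=\pi^v(1)$ is the density of $F$. If $p_F(v)>0$, the law of $X$ given $|F-v|<\varepsilon$ tends to $\pi^v/p_F(v)$ as $\varepsilon\to0$. This limit is our definition of $\mathscr L(X\,|\,F=v)$.

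\section{Bridges and their weights}

\subsubsection*{Linearisations}
We fix numbers $s_k$ such that
\begin{equation}\label{sk}
0<s_0<1,\qquad \tfrac12s_k^{3/2}\le s_{k+1}\le\tfrac12s_k.
\end{equation}
Let $\omega_0,\omega_1,\dots$ be the coordinates of a product of Polish spaces, independent under a probability $P$, and let $\cF_k=\sigma(\omega_0,\dots,\omega_k)$. For $k\ge1$, let $\xi_k$ be an isonormal Gaussian process on a separable Hilbert space $\cH$, which is a function of $\omega_k$. Thus $S\xi_k$ has law $\mathcal N(0,SS^*)$ for every bounded linear map $S:\cH\to\re^m$. The noise which remains after step $k$ is
\[
R_k=\sum_{l>k}\sqrt{s_{l-1}-s_l}\;\xi_l .
\]
It has variance $s_k$ and is independent of $\cF_k$.

Let $F$ be an $\re^m$-valued random variable on this space. We are given $\cF_k$-measurable vectors $z_k\in\re^m$ and linear maps $S_k:\cH\to\re^m$, and we set
\[
Y_k=z_k+S_kR_k,\qquad \Gamma_k=S_kS_k^*.
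\]
Throughout this section we assume that, for some $\delta\in(0,1]$,
\begin{equation}\label{L}
\|\Gamma_k^{-1}\|_p\le c_p\qquad\text{and}\qquad\|F-Y_k\|_p\le c_p\,s_{k+1}^{1/2+\delta}.
\end{equation}
We put $\eta=\delta/4$ and fix a target $v\in\re^m$. No constant in this section depends on $v$.

\subsubsection*{Bridges}
Given $\cF_k$, the law of $Y_k$ is $\mathcal N(z_k,s_k\Gamma_k)$, and the law of $Y_{k-1}$ is $\mathcal N(\tilde z_k,s_k\Gamma_{k-1})$ with $\tilde z_k=z_{k-1}+\sqrt{s_{k-1}-s_k}\,S_{k-1}\xi_k$. Their densities at $v$ are
\begin{align*}
g_k&=\det(2\pi s_k\Gamma_k)^{-1/2}e^{-|r_k|^2/2}, & r_k&=(s_k\Gamma_k)^{-1/2}(v-z_k),\\
\tilde g_k&=\det(2\pi s_k\Gamma_{k-1})^{-1/2}e^{-|\tilde r_k|^2/2}, & \tilde r_k&=(s_k\Gamma_{k-1})^{-1/2}(v-\tilde z_k).
\end{align*}
We have $\e[\tilde g_k|\cF_{k-1}]=g_{k-1}$, and $\|g_k\|_p+\|\tilde g_k\|_p\le c_ps_k^{-m/2}$. With $\kappa_k=s_k/s_{k-1}$, the ratio
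\begin{equation}\label{ell}
\ell_k=\frac{\tilde g_k}{g_{k-1}}=\kappa_k^{-m/2}\exp\big\{\tfrac12|r_{k-1}|^2-\tfrac12|\tilde r_k|^2\big\}
\end{equation}
is the density of the law of $\omega_k$ given $\cF_{k-1}$ and $Y_{k-1}=v$, with respect to its unconditional law.

The \emph{bridge started at step $j$} draws $\omega_0,\dots,\omega_j$ according to $P$, and each later $\omega_k$ according to this conditional law. Its law $Q_j$ has density $\prod_{j<l\le k}\ell_l$ on $\cF_k$, an empty product being $1$. Completing the square in (\ref{ell}) shows that under $Q_j$, for $k>j$,
\begin{equation}\label{step}
\Gamma_{k-1}^{-1/2}S_{k-1}\xi_k=\sqrt{1-\kappa_k}\,r_{k-1}-\sqrt{\kappa_k}\,N_k,\qquad
\tilde r_k=\sqrt{\kappa_k}\,r_{k-1}+\sqrt{1-\kappa_k}\,N_k,
\end{equation}
where $N_k$ is $\cF_k$-measurable, standard Gaussian and independent of $\cF_{k-1}$.

The \emph{bridge} is started at an independent random step $\tau$, equal to $j$ with probability $q_j=(s_j-s_{j+1})/s_0\ge s_j/2$. Its law is $Q=\sum_jq_jQ_j$. The density of $Q$ on $\cF_k$ is $\Lambda_k=\sum_{j\ge0}q_j\prod_{j<l\le k}\ell_l$, and it is computed recursively:
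\begin{equation}\label{Lambda}
\Lambda_0=1,\qquad\Lambda_k=\ell_k\Lambda_{k-1}+\frac{s_k}{s_0}(1-\ell_k).
\end{equation}
We define the weight at step $k$ and the arrival event by
\begin{equation}\label{Zk}
Z_k=\frac{g_k}{\Lambda_k},\qquad \cA=\Big\{\sup_{k\ge1}\frac1k\sum_{l<k}|r_l|^2<\infty\Big\}.
\end{equation}
Thus $\e_Q[Z_k\Psi]=\e[g_k\Psi]$ for every $\cF_k$-measurable $\Psi\ge0$.

\subsubsection*{Weights}
We first compare two successive linearisations. For $k\ge1$ set
\[
e_k=\|\Gamma_k^{-1/2}\|\Big(\frac{|z_k-\tilde z_k|}{\sqrt{s_k}}+\|S_k-S_{k-1}\|\Big),
\]
and consider the events
\[
U_k=\big\{e_k\le\tfrac12s_k^{2\eta},\ \|\Gamma_k^{-1}\|\le s_k^{-1}\big\},\qquad G_k=U_k\cap\{|r_k|^2\le s_k^{-\eta}\}.
\]

\begin{lem}\label{compare}
We have $P(U_k^c)\le c_ps_k^p$ and $\|(g_k+\tilde g_k)\one_{G_k^c}\|_2\le c_ps_k^p$. On $U_k$,
\begin{gather}
(1-e_k)^2\Gamma_k\le\Gamma_{k-1}\le(1+e_k)^2\Gamma_k,\qquad \big||r_k|-|\tilde r_k|\big|\le e_k(1+|\tilde r_k|),\label{cmp1}\\
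|\log(g_k/\tilde g_k)|\le c\,e_k(1+|r_k|^2).\label{cmp2}
\end{gather}
Moreover $\e|g_k-\tilde g_k|\le cs_k^\eta$, and for $j\ge k\ge0$ and every $\cF_k$-measurable $\Psi\ge0$,
\begin{equation}\label{transfer0}
\e[g_j\Psi]\le c\,\e[g_k\Psi]+c_ps_k^p\|\Psi\|_2 .
\end{equation}
\end{lem}

\begin{proof}
Since $Y_k-Y_{k-1}=z_k-\tilde z_k+(S_k-S_{k-1})R_k$, we have
\[
|z_k-\tilde z_k|^2+s_k\|S_k-S_{k-1}\|^2\le\e\big[|Y_k-Y_{k-1}|^2\,\big|\,\cF_k\big].
\]
Hence (\ref{L}) gives $\|e_k\|_p\le c_ps_k^{4\eta}$, and the bound on $P(U_k^c)$ follows from Markov's inequality.

For $\zeta\in\re^m$ we have $\|(S_k-S_{k-1})^*\zeta\|\le e_k\|S_k^*\zeta\|$, which gives the first part of (\ref{cmp1}). It follows that the norm of $(s_k\Gamma_k)^{-1/2}(v-\tilde z_k)$ lies between $(1-e_k)|\tilde r_k|$ and $(1+e_k)|\tilde r_k|$. This vector is within $e_k$ of $r_k$, whence the second part. As $e_k\le1/2$ on $U_k$, we get there
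\[
\tfrac12(|r_k|-1)\le|\tilde r_k|\le2|r_k|+1,
\]
and (\ref{cmp2}) follows from (\ref{cmp1}).

We bound $g_k+\tilde g_k$ on $U_k^c$ by H\"older's inequality. On $U_k\setminus G_k$, the exponential factors of $g_k$ and $\tilde g_k$ are both at most $c\exp(-s_k^{-\eta}/16)$. This proves the second assertion.

On $G_k$ the right side of (\ref{cmp2}) is at most $cs_k^\eta$. Therefore, everywhere,
\begin{equation}\label{pointwise}
|g_k-\tilde g_k|\le cs_k^\eta\,\tilde g_k+(g_k+\tilde g_k)\one_{G_k^c}.
\end{equation}
For $j>k$ we deduce
\[
\e[g_j\Psi]\le(1+cs_j^\eta)\,\e[g_{j-1}\Psi]+c_ps_j^p\|\Psi\|_2 .
\]
Since $\sum_js_j^\eta<\infty$, iteration gives (\ref{transfer0}). The choice $k=0$, $\Psi=1$ shows that $\e[g_j]\le c$ for all $j$. Then (\ref{pointwise}) yields $\e|g_k-\tilde g_k|\le cs_k^\eta$.
\end{proof}

\begin{thm}\label{thA}
Assume (\ref{sk}) and (\ref{L}), and let $v\in\re^m$.
\begin{enumerate}
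\item[(i)] The weights $Z_k$ converge $Q$-a.s.\ to a limit $Z$, with $\e_Q[Z^p]\le c_p$ and $\e_Q|Z-Z_k|^p\le c_ps_k^{\eta/2}$.
\item[(ii)] For every $\cF_k$-measurable $\Psi\ge0$ we have $\e_Q[Z\Psi]\le c\,\e[g_k\Psi]+c_ps_k^p\|\Psi\|_2$.
\item[(iii)] The following holds $Q$-a.s. Outside $\cA$ we have $Z=0$. On $\cA$ we have $z_k\to v$, the matrices $\Gamma_k$ have an invertible limit $\Gamma_\infty$, and
\begin{equation}\label{weight}
Z=\Big(\sum_{j\ge0}\frac{q_j}{Z^{[j]}}\Big)^{-1}>0,\qquad
Z^{[j]}=\frac{\exp\big\{-\frac12|r_j|^2-\frac12\sum_{k>j}(|r_k|^2-|\tilde r_k|^2)\big\}}{\sqrt{\det(2\pi s_j\Gamma_\infty)}},
\end{equation}
all series being absolutely convergent. Moreover $Z\,\ud Q=\one_{\cA}Z^{[j]}\,\ud Q_j$ for each $j$.
\end{enumerate}
\end{thm}

The last identity means that the bridge may also be started at a fixed step $j$. Its weight $Z^{[j]}$ then has the same form as in \cite[Theorem 1]{M}. The moment bounds are asserted for the random start only.

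\begin{proof}
\emph{Moments.} For $k\le j$, keeping a single term of $\Lambda_j$ gives
\begin{equation}\label{oneterm}
Z_j\le\frac{g_j}{q_k\prod_{k<l\le j}\ell_l}=\frac{g_k}{q_k}\prod_{k<l\le j}\frac{g_l}{\tilde g_l}.
\end{equation}
Let $1\le k\le j$. On $G_k\cap\dots\cap G_j$ the last product is bounded, by (\ref{cmp2}), and $g_k\le s_k^{-m}$. So on this event $Z_j\le\lambda_k:=c_0s_k^{-m-1}$, for a constant $c_0\ge2$. By Lemma~\ref{compare},
\[
\e[g_j\one_{Z_j>\lambda_k}]\le\sum_{l=k}^j\e[g_j\one_{G_l^c}]\le\sum_{l=k}^j\big(c\,\e[g_l\one_{G_l^c}]+c_ps_l^p\big)\le c_ps_k^p .
\]
If instead $k>j$, we use $Z_j\le g_j/q_j\le2g_j/s_k$ and obtain
\[
\e[g_j\one_{Z_j>\lambda_k}]\le\e[g_j\one_{g_j>s_k^{-m}}]\le s_k^{mp}\,\e[g_j^{p+1}]\le c_ps_k^{m(p-1)/2}.
\]
By (\ref{sk}) we have $\lambda_{k+1}\le c\lambda_k^{3/2}$. Since $p$ is arbitrary, the two bounds give
\begin{equation}\label{tail}
\e[g_j\one_{Z_j>\lambda}]\le c_p\lambda^{-p}\qquad(j\ge0,\ \lambda\ge1).
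\end{equation}
Hence $\e_Q[Z_j^{p}]=\e[g_jZ_j^{p-1}]\le c_p$, uniformly in $j$.

\emph{Convergence.} Put $\bar q_k=s_k/s_0$. By (\ref{Lambda}), $Z_{k-1}\Lambda_k=\tilde g_k+\bar q_kZ_{k-1}(1-\ell_k)$. Since $\e[\ell_k|\cF_{k-1}]=1$,
\[
\e_Q|Z_k-Z_{k-1}|=\e|g_k-Z_{k-1}\Lambda_k|\le\e|g_k-\tilde g_k|+2\,\e[\bar q_kZ_{k-1}].
\]
We have $\Lambda_{k-1}\ge\bar q_k$, that is $\bar q_kZ_{k-1}\le g_{k-1}$. So by (\ref{tail})
\[
\e[\bar q_kZ_{k-1}]\le\bar q_ks_k^{-1/2}+\e\big[g_{k-1}\one_{Z_{k-1}>s_k^{-1/2}}\big]\le cs_k^{1/2}.
\]
Thus $\e_Q|Z_k-Z_{k-1}|\le cs_k^\eta$. The sequence converges $Q$-a.s., and $\e_Q|Z-Z_k|\le cs_k^\eta$. Assertion (i) follows from the moment bounds, Fatou's lemma and the Cauchy--Schwarz inequality. Assertion (ii) follows from (\ref{transfer0}) and Fatou's lemma.

\emph{Arrival implies a positive weight.} For an integer $A$, let $\cA_A$ be the event that $\sum_{l<k}|r_l|^2\le Ak$ for all $k$. On this event (\ref{ell}) and $s_k\le2^{-k}$ give
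\[
\Lambda_k\le s_k^{-m/2}e^{Ak/2}\le s_k^{-m/2-A}.
\]
Therefore
\[
Q(U_k^c\cap\cA_A)\le Q\big(U_k^c\cap\{\Lambda_k\le s_k^{-m/2-A}\}\big)\le s_k^{-m/2-A}P(U_k^c),
\]
which is summable. So, $Q$-a.s.\ on $\cA$, the event $U_k$ holds for all large $k$, and $|r_k|^2=O(k)$. By (\ref{cmp1}), $\Gamma_k$ has an invertible limit, and then $v-z_k=(s_k\Gamma_k)^{1/2}r_k\to0$. Also by (\ref{cmp1}), the series $\sum_k(|r_k|^2-|\tilde r_k|^2)$ converges absolutely. Consequently
\[
Z_k^{[j]}:=g_j\prod_{j<l\le k}\frac{g_l}{\tilde g_l}\longrightarrow Z^{[j]}\in(0,\infty),
\]
because the determinants telescope. For $k\ge j$, the identity in (\ref{oneterm}) shows that $Z_k/Z_k^{[j]}$ is the density of $Q_j$ with respect to $Q$ on $\cF_k$. This bounded martingale converges to $\ud Q_j/\ud Q$. Hence
\begin{equation}\label{dens}
Z=Z^{[j]}\,\frac{\ud Q_j}{\ud Q}\qquad\text{on }\cA .
\end{equation}
Since $\sum_jq_j\,\ud Q_j/\ud Q=1$, we obtain (\ref{weight}).

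\emph{A positive weight implies arrival.} By (ii) and Lemma~\ref{compare}, $\sum_k\e_Q[Z\one_{G_k^c}]<\infty$. So $e_k\to0$ $Q$-a.s.\ on $\{Z>0\}$. Fix $j$. By (\ref{step}), (\ref{cmp1}) and $\kappa_k\le1/2$, we have $Q_j$-a.s.\ on this event, for all large $k$,
\[
|r_k|\le\tfrac45|r_{k-1}|+2|N_k|+1,\qquad\text{hence}\qquad|r_k|^2\le\tfrac45|r_{k-1}|^2+5(2|N_k|+1)^2 .
\]
We sum over $k$ and apply the law of large numbers to the $N_k$, and find that $\cA$ holds. Thus $Z=0$ $Q$-a.s.\ outside $\cA$. Together with (\ref{dens}), this also proves the last identity of (iii).
\end{proof}

It remains to identify the weighted law. In the next lemma, expectations containing $Z_k$ or $Z$ are taken on any probability space which carries a copy of the bridge. Here and below, a product with $Z$ is zero outside $\cA$.

\begin{lem}\label{ident}
Let $X_k\to X$ in $P$-probability in a separable Banach space. Suppose that for each $v$ there are random elements $y_k$, and $y$ defined on $\cA$, such that
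\begin{enumerate}
\item[(a)] $\e[Z_kf(y_k)]=\e_P[g_kf(X_k)]$ for all bounded Borel functions $f$;
\item[(b)] $\e[Z\,(1\wedge\|y_k-y\|)]\to0$, locally uniformly in $v$.
\end{enumerate}
Then $\pi^v(f)=\e[Zf(y)]$ is the continuous disintegration of $X$ along $F$.
\end{lem}

\begin{proof}
Let $f$ be bounded and Lipschitz. The right side of (a) is continuous in $v$, by dominated convergence. By (b) and Theorem~\ref{thA}(i), it converges to $\pi^v(f)$ locally uniformly. So $v\mapsto\pi^v$ is weakly continuous. If $\phi$ is continuous with compact support, then
\[
\int\phi(v)g_k\,\ud v=\e_P[\phi(Y_k)|\cF_k]\longrightarrow\phi(F)\qquad\text{in }L^1(P),
\]
by (\ref{L}) and martingale convergence. We multiply by $f(X_k)$, take expectations and let $k\to\infty$. This gives (\ref{disint}) for such $f$ and $\phi$, and these functions determine the measures on both sides.
\end{proof}

\section{Results for partial observations}

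\subsubsection*{Case of a nondegenerate Wiener functional}
Let $(E,\cH,\mu)$ be an abstract Wiener space, with Malliavin derivative $D$ and Sobolev spaces $\mathbb D^{l,p}$ (see \cite{Nu}). We call $F:E\to\re^m$ \emph{nondegenerate} if
\[
F\in\mathbb D^{2,p}\quad\text{and}\quad(DF\,DF^*)^{-1}\in L^p(\mu)\qquad\text{for all }p<\infty.
\]
The quantity $X$ that we wish to condition must have a meaning on the null set $\{F=v\}$. We call a measurable map $X$ from $E$ to a separable Banach space \emph{regular} if, for some $\gamma>0$,
\begin{equation}\label{regular}
\|X(w\cos\theta+w'\sin\theta)-X(w)\|_{L^p(\mu\otimes\mu)}\le c_p\theta^\gamma,\qquad0\le\theta\le\pi/2.
\end{equation}
The identity of $E$ is regular. So is every element of $\bigcap_p\mathbb D^{1,p}$, by Lemma~\ref{rotation} in the appendix.

\begin{thm}\label{thW}
Let $F$ be nondegenerate, $X$ regular, and $(s_k)$ as in (\ref{sk}). For $v\in\re^m$, let $(w_k)$ be given by (\ref{newton}), and define $Z_k$ and $\cA$ by (\ref{Zk}) with $z_k=F(w_k)$ and $S_k=DF(w_k)$. Then the conclusions of Theorem~\ref{thA} hold, $X(w_k)$ converges a.s.\ on $\cA$ to a limit $y$, and
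\[
\pi^v(f)=\e_Q[Zf(y)]
\]
is the continuous disintegration of $X$ along $F$. In particular $p_F(v)=\e_Q[Z]$, and $p_F(v)>0$ if and only if $Q(\cA)>0$. In that case $\mathscr L(X\,|\,F=v)$ is equivalent to $\mathscr L(y\,|\,\cA)$.

Moreover there is $\gamma'>0$ such that, for every bounded Lipschitz $f$ and uniformly in $v$,
\begin{equation}\label{rate}
\e_Q\big|Z_kf(X(w_k))-Zf(y)\big|^2\le c\,s_k^{\gamma'} .
\end{equation}
\end{thm}

\begin{proof}
Under $P$, let $\omega_k=\xi_k$, $k\ge0$, be independent with law $\mu$. Define $w_k$ by
\[
\sqrt{1-s_k}\,w_k=\sqrt{1-s_0}\,\xi_0+\sum_{l=1}^k\sqrt{s_{l-1}-s_l}\,\xi_l .
\]
Each $w_k$ has law $\mu$. So has $w=\sqrt{1-s_k}\,w_k+R_k$, which does not depend on $k$. Lemma~\ref{rotation} with $\sin\theta=\sqrt{s_k}$ gives
\[
\|F(w)-F(w_k)-DF(w_k)R_k\|_p\le c_ps_k\le c_ps_{k+1}^{2/3}.
\]
So (\ref{L}) holds for the variable $F(w)$, with $\delta=1/6$.

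The density $\ell_{k+1}$ depends on $\xi_{k+1}$ only through $S_k\xi_{k+1}$. It changes the law of this vector as described in (\ref{step}), and leaves unchanged the conditionally independent part $\xi_{k+1}-S_k^*\Gamma_k^{-1}S_k\xi_{k+1}$. Hence under $Q$ the sequence $(w_k)$ is the iteration (\ref{newton}). As $Q$ is equivalent to $P$ on each $\cF_k$, the values of $F$, $DF$ and $X$ at $w_k$ are a.s.\ well defined.

Put $y_k=X(w_k)$. We have $w_k=w_{k-1}\cos\theta+\xi_k\sin\theta$ with $\sin^2\theta\le s_{k-1}\le cs_k^{2/3}$. So (\ref{regular}) gives $\|y_k-y_{k-1}\|_p\le c_ps_k^{\gamma/3}$, and similarly $y_k\to X(w)$ in $P$-probability. By Theorem~\ref{thA}(ii) and $\|g_k\|_2\le cs_k^{-m/2}$,
\[
\e_Q\big[Z\|y_k-y_{k-1}\|^p\big]\le c_ps_k^{p\gamma/3-m/2}.
\]
We take $p$ large and use H\"older's inequality to get $\e_Q[Z\|y_k-y_{k-1}\|]\le cs_k^{\gamma/4}$. Since $Z>0$ on $\cA$, the sequence $y_k$ converges a.s.\ on $\cA$, and $\e_Q[Z\|y_k-y\|]\le cs_k^{\gamma/4}$.

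Lemma~\ref{ident} now applies with $X_k=y_k$. The statements on positivity and equivalence follow because $\{Z>0\}=\cA$ a.s. Finally (\ref{rate}) follows from Theorem~\ref{thA}(i) and from
\[
\e_Q\big[Z^2(1\wedge\|y_k-y\|)^2\big]\le\e_Q[Z^3]^{1/2}\,\e_Q\big[Z\|y_k-y\|\big]^{1/2}.\qedhere
\]
\end{proof}

With $s_{k+1}=s_k^{3/2}/2$, the error (\ref{rate}) is below $\varepsilon^2$ after $O(\log\log(1/\varepsilon))$ steps. So $\pi^v(f)$, and in particular the likelihood $p_F(v)$, is estimated with root mean square error $\varepsilon$ from $O(\varepsilon^{-2}\log\log(1/\varepsilon))$ evaluations of $F$, $DF$ and $X$. This count does not include the cost of one evaluation.

\subsubsection*{Case where H\"ormander's condition holds}
We return to (\ref{init}). Write $V_0=b$, and let $V_1,\dots,V_d$ be the columns of $\sigma$. Set $\mathcal V_0=\{V_1,\dots,V_d\}$ and $\mathcal V_{l+1}=\mathcal V_l\cup\{[V_j,V]:0\le j\le d,\ V\in\mathcal V_l\}$. The uniform H\"ormander condition asks that, for some $l$ and some $c>0$,
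\begin{equation}\label{hor}
\sum_{V\in\mathcal V_l}\langle\zeta,V(z)\rangle^2\ge c|\zeta|^2\qquad\text{for all }z,\zeta\in\re^n.
\end{equation}
Let $\mu$ be the law of $B$, and $F=(L_ix_{T_i})_{1\le i\le N}$. The derivative used in (\ref{newton}) is computed from the Jacobian $J_t=\partial x_t/\partial x_0$ by
\begin{equation}\label{deriv}
D_hx_t=J_t\int_0^tJ_s^{-1}\sigma(x_s)\,\ud h_s,\qquad h\in\cH .
\end{equation}

\begin{thm}\label{thH}
Let $1/4<H<1$, and let $b$ and $\sigma$ be $C_b^\infty$ and satisfy (\ref{hor}). Then Theorem~\ref{thW} applies to $F=(L_ix_{T_i})_i$ and to the path $X=x\in C([0,T],\re^n)$. In particular, let $p_F(v)>0$. Then $Q(\cA)>0$, and a.s.\ on $\cA$ the solutions driven by $w_k$ converge uniformly to a path $y$ with $L_iy_{T_i}=v_i$ for all $i$. For every bounded continuous $f$,
\[
\e[f(x)\,|\,(L_ix_{T_i}=v_i)_{1\le i\le N}]=\frac{\e_Q[Zf(y)]}{\e_Q[Z]},
\]
where $Z$ is given by (\ref{weight}) on $\cA$, vanishes elsewhere, and has moments of all orders.
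\end{thm}

\begin{proof}
The functional $F$ is nondegenerate by Lemma~\ref{nondeg} in the appendix. To check (\ref{regular}), write $w_\theta=w\cos\theta+w'\sin\theta$. By Lemma~\ref{rotation} and fact (F3) of the appendix, $\|x_t(w_\theta)-x_t(w)\|_p\le c_p\theta$ uniformly in $t$, and the $1/4$-H\"older norm of $x$ has all moments. Using a grid of mesh $\Delta$, we get
\[
\Big\|\sup_t|x_t(w_\theta)-x_t(w)|\Big\|_p\le c_p(\theta/\Delta+\Delta^{1/4}).
\]
The choice $\Delta=\theta^{4/5}$ gives (\ref{regular}) with $\gamma=1/5$. The constraints hold because $F(w_k)=z_k\to v$ on $\cA$.
\end{proof}

\subsubsection*{Case where the observed directions are elliptic}
We now drop (\ref{hor}) and suppose instead that, for some $c>0$,
\begin{equation}\label{elliptic}
L_ia(z)L_i^*\ge cI_{m_i}\qquad\text{for all }z\in\re^n,\ 1\le i\le N.
\end{equation}
Let $K$ be the Volterra kernel which represents $B$ as $\int_0^tK(t,s)\ud W_s$, with $W$ a Brownian motion. The variance of a coordinate of $B_{T_i}$ given the past at time $t$ is
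\[
\rho_i(t)=\int_t^{T_i}K(T_i,s)^2\,\ud s .
\]
Take $s_0<1\wedge\min_i\rho_i(T_{i-1})$ and $s_k=2^{-k}s_0$. Define times $T_{i-1}<t_0^i<t_1^i<\dots\uparrow T_i$ by $\rho_i(t^i_k)=s_k$. Let $\tilde W$ be a Brownian motion and $\tau_1,\dots,\tau_N$ copies of $\tau$, all independent. The \emph{forward bridge} starts from $x_0$ and solves
\begin{equation}\label{fwd}
\ud y_t=b(y_t)\ud t+\sigma(y_t)\ud\hat B_t,\qquad\hat B_t=\int_0^tK(t,s)\,\ud\hat W_s,\qquad\ud\hat W_t=\ud\tilde W_t+u_t\,\ud t .
\end{equation}
The correction $u$ vanishes except on the intervals $[t_k^i,t^i_{k+1})$ with $k\ge\tau_i$, where
\begin{equation}\label{control}
u_t=K(T_i,t)\,\sigma^*L_i^*(L_iaL_i^*)^{-1}\,\frac{v_i-L_i\big[y_{t_k^i}+\sigma\,(M_t^i-\hat B_{t_k^i})\big]}{\rho_i(t)},\qquad M_t^i=\int_0^tK(T_i,s)\,\ud\hat W_s .
\end{equation}
Here $\sigma$ and $a$ are evaluated at $y_{t_k^i}$. The bracket is a forecast of $y_{T_i}$ which includes the memory of the noise. For $H=1/2$ we have $K=1$ and $\rho_i(t)=T_i-t$, and we recover (\ref{march}) with coefficients frozen at the times $t^i_k$.

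On each of these intervals $\hat W$ solves a linear equation, and $y$ is then obtained from (\ref{init}). For the $i$th observation we set
\begin{equation}\label{fwdlin}
z_k=L_i\big[y_{t^i_k}+\sigma(y_{t^i_k})(M^i_{t^i_k}-\hat B_{t^i_k})\big],\qquad S_k=L_i\sigma(y_{t^i_k}),\qquad\xi_k=\frac{M^i_{t^i_k}-M^i_{t^i_{k-1}}}{\sqrt{s_{k-1}-s_k}}.
\end{equation}
Section~2 associates with these an arrival event $\cA^i$ and a weight $Z^i$. The construction is continued beyond $T_i$ only on $\cA^i$; otherwise the later weights are zero. We put $\cA=\bigcap_i\cA^i$ and $Z=\prod_iZ^i$.

In this case we condition on the observations one after the other. Let $\phi_\varepsilon$ denote a nonnegative, continuous, compactly supported approximate identity, in the appropriate dimension.

\begin{thm}\label{thF}
Let $1/4<H<1$, and let $b$ and $\sigma$ be $C_b^\infty$ and satisfy (\ref{elliptic}). For every $v=(v_1,\dots,v_N)$ the forward bridge is well defined, and $\cA$ has positive probability. Almost surely on $\cA$, the path $y$ solves (\ref{fwd}) on $[0,T]$ and $L_iy_{T_i}=v_i$ for all $i$. The weight $Z$ has moments of all orders, and $\{Z>0\}=\cA$ a.s. For every bounded continuous $f$,
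\begin{equation}\label{iterated}
\pi^v(f):=\e[Zf(y)]=\lim_{\varepsilon_N\to0}\cdots\lim_{\varepsilon_1\to0}\e\Big[f(x)\prod_{i=1}^N\phi_{\varepsilon_i}(L_ix_{T_i}-v_i)\Big],
\end{equation}
and the family $(\pi^v)$ satisfies (\ref{disint}). Thus the conditional law $\pi^v/\pi^v(1)$ is given by (\ref{ratio}) and is equivalent to $\mathscr L(y\,|\,\cA)$.
\end{thm}

By (\ref{iterated}), this conditional law agrees with the previous one whenever a jointly continuous disintegration exists.

\begin{proof}
We use the exponents $\alpha$ and $\vartheta$, the norm $\|\cdot\|_*$ and the translations $\mathcal T_h$ of the appendix. Let $\tilde{\mathbf B}$ be the lift of $\int_0^\cdot K(\cdot,s)\ud\tilde W_s$. Set
\[
h^i_k(t)=\int_{t^i_k}^{t^i_{k+1}}K(t,s)\one_{s<t}\,u_s\,\ud s,\qquad h^i=\sum_{k\ge0}h_k^i,\qquad\mathbf B^i=\mathcal T_{h^1+\dots+h^i}\tilde{\mathbf B}.
\]
Let $y^i$ be the solution on $[0,T]$ driven by $\mathbf B^i$, which is the bridge with no correction after $T_i$. We prove the following by induction on $i$.
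\begin{enumerate}
\item[(1)] The product $\Pi_i=Z^1\cdots Z^i$ has all moments, has positive mean, and is positive exactly on $\cA^1\cap\dots\cap\cA^i$. We write $P_i$ for the probability with density $\Pi_i/\e[\Pi_i]$, and $\e_i$ for its expectation.
\item[(2)] Under $P_i$, the series $h^1,\dots,h^i$ converge a.s.\ in the norm $\|\cdot\|_*$, and $\|\mathbf B^i\|_\alpha$ has all moments.
\item[(3)] The measures $f\mapsto\e[\Pi_if(y^i)]$ satisfy (\ref{iterated}) and (\ref{disint}) for the first $i$ observations, and are carried by paths which satisfy these observations.
\end{enumerate}
For $i=0$, with $\Pi_0=1$, this follows from (F1). Assume it for $i-1$, and write $t_k=t_k^i$.

\emph{Linearisation.} The variable $\Pi_{i-1}$ depends only on $\tau_1,\dots,\tau_{i-1}$ and on $\tilde W$ before $T_{i-1}$. So under $P_{i-1}$ the later increments of $\tilde W$, and $\tau_i$, keep their law and remain independent of this past. Let $\omega_0$ consist of $\tau_1,\dots,\tau_{i-1}$ and the increments of $\tilde W$ outside $[t_0,T_i]$. For $k\ge1$, let $\omega_k$ consist of its increments on $[t_{k-1},t_k]$. Let $P$ be the law of $(\omega_k)$ under $P_{i-1}$. We take $\cH=\re^d$ and $F=L_iy^{i-1}_{T_i}$, and define $z_k,S_k,\xi_k$ by (\ref{fwdlin}) for the system with no correction after $T_{i-1}$. Then, with $B^{i-1}$ the first level of $\mathbf B^{i-1}$,
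\[
Y_k=L_i\big[y^{i-1}_{t_k}+\sigma(y^{i-1}_{t_k})(B^{i-1}_{T_i}-B^{i-1}_{t_k})\big].
\]
By (\ref{euler}), (F5) and the induction hypothesis (2),
\[
\|F-Y_k\|_p\le c_p(T_i-t_k)^{(2\alpha)\wedge1}\le c_p\,s_{k+1}^{((2\alpha)\wedge1)/(2H)}.
\]
The last exponent exceeds $1/2$. Together with (\ref{elliptic}), this gives (\ref{L}). Also $F$, and hence $z_k=\e_P[Y_k|\cF_k]$, is bounded in every $L^p$.

The condition $Y_k=v_i$ reads $S_k\int_{t_k}^{T_i}K(T_i,s)\ud\tilde W_s=v_i-z_k$. The drift of a Brownian motion under this linear conditioning is (\ref{control}), by the Gaussian $h$-transform (see \cite{SY}). So, under $P_{i-1}$, the increments of $\hat W$ on the intervals $[t_{k-1},t_k]$ form, together with $\omega_0$, a copy of the bridge $Q$. By the translation property in (F1), the functions $z_k$ and $S_k$ evaluated at this copy are those of (\ref{fwdlin}). Theorem~\ref{thA} applies. In particular $Z^i$ is positive exactly on $\cA^i$ and has all moments under $P_{i-1}$, uniformly in $v_i$. By the Cauchy--Schwarz inequality,
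\[
\e[\Pi_i^p]=\e[\Pi_{i-1}]\;\e_{i-1}\big[\Pi_{i-1}^{p-1}(Z^i)^p\big]<\infty .
\]

\emph{Size of the correction.} In this step the constants are locally uniform in $v_i$. Let $k\ge\tau_i$. For $t\in[t_k,t_{k+1}]$ put
\[
\beta_t=(s_k\Gamma_k)^{-1/2}\big(v_i-z_k-S_k(M^i_t-M^i_{t_k})\big).
\]
In the clock $1-\rho_i(t)/s_k\in[0,1/2]$, this is the first half of a standard Brownian bridge from $r_k$ to $0$. So $\sup|\beta|\le|r_k|+N_k^*$, where the moments of $N_k^*$ under $P_{i-1}$ are bounded uniformly in $k$. We set $N_k^*=0$ for $k<\tau_i$. Since $|u_t|\le2K(T_i,t)|\beta_t|/\sqrt{s_k}$, we have
\[
\|u\|_{L^2[t_k,t_{k+1}]}\le\sqrt2\,(|r_k|+N_k^*).
\]
The left side is the Cameron--Martin norm of $h_k^i$. By (F5), $\|h^i_k\|_\infty$ is at most this norm times $c(T_i-t_k)^{H\wedge\frac12}$. Then (\ref{interp}) gives, for some $\gamma>0$,
\begin{equation}\label{hk}
\|h^i_k\|_*\le c\,s_k^\gamma\,(|r_k|+N_k^*).
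\end{equation}
The moments of $N_k^*$ for the measure $Z^iP_{i-1}$ are bounded, by the Cauchy--Schwarz inequality. For $r_k$ we use Theorem~\ref{thA}(ii). We have $g_k|r_k|^p\le c_ps_k^{-m_i/2}$ and $\||r_k|^p\|_2\le c_ps_k^{-p/2}$, so that
\[
\e_{i-1}\big[Z^i|r_k|^p\big]^{1/p}\le c_p\,s_k^{-m_i/(2p)}.
\]
For all large $p$, the series $\sum_k\|h^i_k\|_*$ therefore converges in $L^p(Z^iP_{i-1})$, locally uniformly in $v_i$. The same bounds show that $u$ is a.s.\ integrable up to $T_i$ on $\cA^i$. Thus $\hat W$, $\mathbf B^i$ and $y^i$ are well defined on $\cA^i$. So are the later forecasts $M^l$, $l>i$, to which this window contributes $h^i(T_l)$. By (F2) and the Cauchy--Schwarz inequality, $\|\mathbf B^i\|_\alpha$ has all moments for $Z^iP_{i-1}$.

\emph{Identification.} Let $y_k$ be the solution driven by $\mathcal T_{h_0^i+\dots+h_{k-1}^i}\mathbf B^{i-1}$, that is, the bridge whose correction is stopped at $t_k$. Its noise has law $\Lambda_kP$, so that
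\[
\e_{i-1}[Z^i_kf(y_k)]=\e_P[g_kf(y^{i-1})].
\]
This is condition (a) of Lemma~\ref{ident}, with $X_k=X=y^{i-1}$. Condition (b) follows from the previous step, since the solution driven by $\mathcal T_h\mathbf w$ is uniformly continuous in $(h,\mathbf w)$ on bounded sets. Hence $v_i\mapsto\e_{i-1}[Z^if(y^i)]$ is the continuous disintegration of $y^{i-1}$ along $L_iy^{i-1}_{T_i}$ under $P_{i-1}$.

We apply the induction hypothesis (3) to the function $x\mapsto f(x)\phi(L_ix_{T_i})$. This gives (\ref{iterated}) for $i$ observations, hence joint measurability in $(v_1,\dots,v_i)$, and then (\ref{disint}). The function $v_i\mapsto\e_{i-1}[Z^i(1\wedge|L_iy^i_{T_i}-v_i|)]$ is continuous and vanishes almost everywhere, so it vanishes everywhere. As $y^i=y^{i-1}$ on $[0,T_{i-1}]$, this proves (3). Finally, (\ref{iterated}) with $f=1$ and Lemma~\ref{positive} give $\e[\Pi_i]>0$. This completes (1) and (2), and the theorem is the case $i=N$.
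\end{proof}

\section*{Appendix}

The first lemma is the classical Gaussian rotation argument of Maurey and Pisier.

\begin{lem}\label{rotation}
Let $w$ and $w'$ be independent with law $\mu$, and $w_\theta=w\cos\theta+w'\sin\theta$ with $0\le\theta\le\pi/2$. For $1<p<\infty$, and $F$ in $\mathbb D^{1,p}$ or $\mathbb D^{2,p}$ respectively,
\[
\|F(w_\theta)-F(w)\|_p\le c_p\theta\|DF\|_p,\qquad\|F(w_\theta)-F(w)-\sin\theta\,DF(w)w'\|_p\le c_p\theta^2\|F\|_{\mathbb D^{2,p}}.
\]
\end{lem}

\begin{proof}
By density we may take for $F$ a real polynomial in finitely many standard Gaussian coordinates. Let $w'_\theta=\ud w_\theta/\ud\theta$. The pair $(w_\theta,w_\theta')$ has law $\mu\otimes\mu$. The first derivative of $F(w_\theta)$ is $DF(w_\theta)w'_\theta$, whose $L^p$ norm is $c_p\|DF\|_p$. The second derivative is
\[
\big[D^2F(w_\theta)(w'_\theta,w'_\theta)-\Delta F(w_\theta)\big]+\big[\Delta F(w_\theta)-DF(w_\theta)w_\theta\big].
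\]
Given $w_\theta$, the first bracket belongs to the second chaos. Its conditional $L^p$ norm is therefore at most $c_p$ times the Hilbert--Schmidt norm of $D^2F(w_\theta)$. The second bracket is the Ornstein--Uhlenbeck generator applied to $F$, and its $L^p$ norm is at most $c_p\|F\|_{\mathbb D^{2,p}}$ by Meyer's inequality \cite{Nu}. We conclude by Taylor's formula and $|\theta-\sin\theta|\le\theta^2$.
\end{proof}

We next state the known facts that we use about (\ref{init}), for $C_b^\infty$ coefficients. Here $\cH$ is the Cameron--Martin space of $B$. Let $\nu_0=(H+\frac12)^{-1}$ if $H\le1/2$, and $\nu_0=1/H$ otherwise. Since $H>1/4$, we have $H+1/\nu_0>1$. We fix $\vartheta>0$ so small that $\alpha=(1-\vartheta)H$ and $\nu=\nu_0/(1-\vartheta)$ satisfy $\alpha>1/4$, $2\alpha>H$ and $\alpha+1/\nu>1$. We set
\[
\|h\|_*=\sup_{s<t}\frac{\|h\|_{\nu\text{-var};[s,t]}}{(t-s)^\alpha}.
\]

\begin{enumerate}
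\item[(F1)] (\cite[Chapters 10 and 15]{FV}) The process $B$ has a canonical lift $\mathbf B$ to a geometric $\alpha$-H\"older rough path. The homogeneous norm $\|\mathbf B\|_\alpha$ has all moments, and the support of $\mathbf B$ contains the lifts of all Lipschitz paths. Outside one null set, $\mathbf B(w+h)$ is the translation $\mathcal T_h\mathbf B(w)$ for all $h\in\cH$. The solution driven by any such rough path $\mathbf w$ satisfies
\begin{equation}\label{euler}
|x_t-x_s-\sigma(x_s)(w_t-w_s)|\le c\,(1+\|\mathbf w\|_\alpha)^c\,(t-s)^{(2\alpha)\wedge1}.
\end{equation}

\item[(F2)] (\cite[Chapters 9--11]{FV}, \cite{FGGR}) The translation $\mathcal T_h\mathbf w$ is defined whenever $\|h\|_*<\infty$. It satisfies $\mathcal T_h\mathcal T_{h'}=\mathcal T_{h+h'}$ and $\|\mathcal T_h\mathbf w\|_\alpha\le c(\|\mathbf w\|_\alpha+\|h\|_*)$. The solution driven by $\mathcal T_h\mathbf w$ is uniformly continuous in $(h,\mathbf w)$ on bounded sets. It is differentiable along finitely many smooth directions $h$, with derivatives continuous in $(h,\mathbf w)$. For $h\in\cH$ we have $\|h\|_{\nu_0\text{-var};[s,t]}\le c(t-s)^H\|h\|_{\cH}$, and so by interpolation
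\begin{equation}\label{interp}
\|h\|_*\le c\,\|h\|_\infty^\vartheta\,\|h\|_{\cH}^{1-\vartheta}.
\end{equation}

\item[(F3)] (\cite{I1,CLL,CHLT}; \cite{NS,BH} for $H>1/2$) For each $t$, $x_t$ belongs to all the spaces $\mathbb D^{l,p}$, and (\ref{deriv}) holds. The $\alpha$-H\"older norms of $x$, $J$ and $J^{-1}$ have all moments, and $\sup_t\|Dx_t\|_p<\infty$.

\item[(F4)] (\cite{HP}, \cite[Section 5]{CHLT}) Let $V$ be a $C_b^\infty$ vector field and $I\subset[0,T]$ an interval of positive length. There are $\varkappa\in(0,1]$ and a random variable $\cR$ with all moments such that a.s., for all unit vectors $\psi$,
\[
\max_{0\le j\le d}\,\sup_{t\in I}\big|\psi^*J_t^{-1}[V_j,V](x_t)\big|\le\cR\,\sup_{t\in I}\big|\psi^*J_t^{-1}V(x_t)\big|^{\varkappa}.
\]
This is the deterministic Norris lemma of these papers, applied to the identity $\ud(J^{-1}V)=J^{-1}[V_0,V]\ud t+\sum_jJ^{-1}[V_j,V]\ud B^j$. The variable $\cR$ is polynomial in the norms above and in the inverse of the modulus of H\"older roughness of $B$ on $I$, which has all moments.

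\item[(F5)] (\cite{DU}) The map $u\mapsto\int_0^\cdot K(\cdot,s)u_s\ud s$ is an isometry from $L^2$ onto $\cH$. For each $t_*>0$ there is $c$ such that $c^{-1}(t-s)^{H-1/2}\le K(t,s)\le c(t-s)^{H-1/2}$ for $t_*\le s<t\le T$. In particular $\rho_i(t)$ is comparable to $(T_i-t)^{2H}$ on $[t_0^i,T_i]$.
\end{enumerate}

We also use that a path $h$ with $h_0=0$ and $\dot h\in C_c^\infty(0,T)$ belongs to $\cH$, with $\|h\|_{\cH}\le c\|\dot h\|_{C^1}$. Indeed, the spectral representation of $B$ gives $\|h\|^2_{\cH}\le c\int|\widehat{\dot h}(\lambda)|^2|\lambda|^{2H-1}\ud\lambda$.

For a single time the next lemma is proved in \cite{BH,HP,CHLT}. We adapt the pathwise argument of \cite{HP,CHLT} to several times.

\begin{lem}\label{nondeg}
Under (\ref{hor}), the functional $F=(L_ix_{T_i})_{1\le i\le N}$ is nondegenerate.
\end{lem}

\begin{proof}
Differentiability is given by (F3). Let $\zeta=(\zeta_1,\dots,\zeta_N)$ be a unit vector and $\lambda=\|DF^*\zeta\|_{\cH}$. We look for a lower bound on $\lambda$, and may assume $\lambda\le1$. Below, $\cR$ denotes random variables with all moments which do not depend on $\zeta$.

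Fix $i$ and let $I=[T_{i-1},T_i]$. Set
\[
\psi_i=\sum_{l\ge i}J_{T_l}^*L_l^*\zeta_l,\qquad f_t^V=\psi_i^*J_t^{-1}V(x_t),
\]
so that $|\psi_i|\le\cR$. If $\dot h$ is smooth and supported inside $I$, then (\ref{deriv}) gives
\[
\Big|\sum_{j=1}^d\int_If_t^{V_j}\dot h_t^j\,\ud t\Big|=|\langle\zeta,D_hF\rangle|\le c\,\lambda\|\dot h\|_{C^1}.
\]
We take for one coordinate of $\dot h$ a mollifier of width $\varepsilon$, and zero for the others. The $1/4$-H\"older norm of $f^{V_j}$ is at most $\cR$, so that for $1\le j\le d$
\[
\sup_I|f^{V_j}|\le c\,\lambda\varepsilon^{-2}+\cR\varepsilon^{1/4}.
\]
Optimising in $\varepsilon$ gives $\sup_I|f^{V_j}|\le\cR\lambda^{1/9}$. Since (F4) holds for all vectors simultaneously, it applies to the random vector $\psi_i$. After finitely many applications we get $\sup_I|f^V|\le\cR\lambda^{\varkappa'}$ for all the fields $V$ appearing in (\ref{hor}), with some $\varkappa'>0$. Hence $|\psi_i|\le\cR\lambda^{\varkappa'}$ for every $i$.

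Now $J_{T_i}^*L_i^*\zeta_i=\psi_i-\psi_{i+1}$, with $\psi_{N+1}=0$, and each $L_i^*$ is injective. Therefore $1=|\zeta|\le\cR\lambda^{\varkappa'}$. Taking the infimum over $\zeta$, we obtain $\|(DF\,DF^*)^{-1}\|\le\cR^{2/\varkappa'}$.
\end{proof}

The last lemma follows the positivity argument of Ben Arous and L\'eandre \cite{BL}.

\begin{lem}\label{positive}
Under (\ref{elliptic}), for every $v$, the law of $F=(L_ix_{T_i})_{1\le i\le N}$ dominates a positive multiple of Lebesgue measure on a neighbourhood of $v$.
\end{lem}

\begin{proof}
We regard $F$ as a function of the driving rough path. On $[T_{i-1},T_i]$ we solve $\dot x=b(x)+\sigma(x)\dot h$ with
\[
\dot h=\sigma^*L_i^*(L_iaL_i^*)^{-1}\Big(\frac{v_i-L_ix_{T_{i-1}}}{T_i-T_{i-1}}-L_ib\Big).
\]
This defines a Lipschitz path $h$ with $F(h)=v$. Perturb $\dot h$ by a narrow mollifier placed just before $T_i$, multiplied by a vector $\zeta\in\re^d$. The earlier observations do not change, and the derivative of the $i$th one is close to $L_i\sigma(x_{T_i})\zeta$. By (\ref{elliptic}), there are thus smooth directions $\chi_1,\dots,\chi_m\in\cH$, with $m=\sum_im_i$, along which the derivative of $F$ at $h$ is block triangular and invertible.

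Write $\lambda\cdot\chi=\sum_l\lambda_l\chi_l$. By (F2) and the inverse function theorem, there are a neighbourhood $O$ of the lift of $h$ and a ball $O'$ around $v$ with the following property. For every $\mathbf w\in O$, the map $\lambda\mapsto F(\mathcal T_{\lambda\cdot\chi}\mathbf w)$ on the unit ball has uniformly bounded Jacobian, and its image contains $O'$. By the area formula, for $\phi\ge0$,
\[
\int_{|\lambda|\le1}\phi\big(F(\mathcal T_{\lambda\cdot\chi}\mathbf w)\big)\,\ud\lambda\ge c\int_{O'}\phi .
\]
By the Cameron--Martin formula, for each $\lambda$,
\[
\e[\phi(F)]=\e\Big[\phi\big(F(\mathcal T_{\lambda\cdot\chi}\mathbf B)\big)\exp\Big\{-\sum_l\lambda_l\mathcal I(\chi_l)-\tfrac12\|\lambda\cdot\chi\|_{\cH}^2\Big\}\Big],
\]
where $\mathcal I$ is the Wiener integral. We average over $|\lambda|\le1$ and restrict the expectation to the event $\{\mathbf B\in O,\ \max_l|\mathcal I(\chi_l)|\le A\}$. By (F1) this event has positive probability for large $A$. Hence $\e[\phi(F)]\ge c\int_{O'}\phi$ with $c>0$.
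\end{proof}

\end{document}
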